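# The Shape of Solution Sets of Equilibrium Problems with Nonsmooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper asks which sets are solution sets of equilibrium problems with a compact convex feasible region and Lipschitz data, under the generalized monotonicity conditions of Bigi, Pappalardo and Passacantando. Smooth data give only convex sets, while nonsmooth data give every compact star-shaped set. Nevertheless, any solution set is cell-like and its complement is a union of half-lines. Two converses hold up to approximation from outside. A nonempty compact subset of the plane can be approximated by solution sets if and only if it is connected and its complement is a union of half-lines. A nonempty compact subset of $\mathbb R^n$ can be approximated in $\mathbb R^{2n}$ if and only if it is cell-like. In both cases, Pareto sets of finitely many strongly convex functions are enough. An example shows that approximation cannot be replaced by equality in the planar result.

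**Keywords** nonsmooth equilibrium problem · gap functions · monotonicity · cell-like sets · Pareto sets

**Mathematics Subject Classification** 90C33 · 90C29 · 52A30

## 1 Introduction

This paper is concerned with the geometry of the solutions of the finite-dimensional equilibrium problem, in the format of [1] that goes back to Ky Fan's inequality [2].

Descent methods for smooth equilibrium problems rely on strict ∇-monotonicity [3] or on c-monotonicity [4] (see [5] for a comparison). Bigi, Pappalardo and Passacantando [6] extended both conditions to locally Lipschitz bifunctions through Clarke derivatives, and devised a convergent algorithm for each. They verified the conditions for suitable smooth bifunctions, variational inequalities and concave-convex bifunctions. The solution set is convex in all these cases, so it is natural to ask whether the conditions force convexity and, if not, what they do force.

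The closest results we know belong to vector optimization. They include the connectedness of weak Pareto sets [7], the contractibility of efficient frontiers [8,9], the parametrization of Pareto sets of strongly convex problems by a simplex [10] and the connectedness of solution sets of strongly monotone vector variational inequalities [11]. Connectedness has been studied for invex minimax problems and games as well [12]. The conditions of [6] are also related to relaxed one-sided Lipschitz maps [13], whose preimages have been localized and described in [14,15] for negative constants. These works start from a problem and derive properties of its solutions. We are not aware of a characterization of the sets that may occur, even for Pareto sets of convex functions in the plane.

Two standard tools are missing in the framework of [6]. No scalarization is given, and regularization does not restore uniqueness, as arguments of Browder–Gupta type [16] would require. We use the gap function to deform the feasible region instead, and we build bifunctions with prescribed solutions to obtain converse statements.

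The material is arranged as follows. Section 2 recalls the conditions of [6] and integrates them along segments. Section 3 proves that, on a compact feasible region, the solution set is cell-like and its complement is a union of half-lines. Section 4 realizes any compact star-shaped set exactly, and any cell-like set approximately after doubling the dimension. Section 5 characterizes the planar sets that can be approximated without additional variables.

## 2 Equilibria and Generalized Monotonicity

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Omega$ be an open convex neighbourhood of $C$. Let $f:\Omega\times\Omega\to\mathbb R$ be such that $f(x,\cdot)$ is convex and $f(x,x)=0$ for all $x$. We study the solution set $S$ of the problem

$$\text{find } x^*\in C\ \text{ such that }\ f(x^*,y)\ge 0\quad\forall\,y\in C.\tag{EP}$$

The closed unit ball is denoted by $\mathbb B$. As in [6], $f_x^\circ$ and $\partial_xf$ are the Clarke directional derivative and the generalized gradient in the first argument, while $f'_y$ is the directional derivative in the second. Since $C$ is compact, the regularity assumptions of [6] take the following form.

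**Assumption (A1)** The functions $f(\cdot,y)$, $y\in C$, are Lipschitz continuous on a neighbourhood of $C$ with a common constant.

**Assumption (A2)** The map $(x,y)\mapsto\partial_xf(x,y)$ has a closed graph over $C\times C$.

Under (A1), $f$ is continuous on $C\times C$, so $S$ is compact and nonempty [2].

**Definition 2.1** The bifunction $f$ is *generalized ∇-monotone* on $C$ if

$$f_x^\circ((x,y);x-y)+f'_y((x,y);x-y)\le0\qquad\forall\,x,y\in C,\tag{1}$$

and *strictly* so if the inequality is strict for $x\ne y$. It is *generalized c-monotone* on $C$ if

$$f(x,y)\ge f_x^\circ((x,y);x-y)+\mu\|x-y\|^2\qquad\forall\,x,y\in C\tag{2}$$

holds with $\mu=0$, and *strongly* so if it holds with some $\mu>0$.

The two conditions of [6] are the strict form of (1), and (2) with $\mu=0$. Convexity gives $f'_y((x,y);x-y)\le-f(x,y)$. Hence (2) implies (1), and it implies the strict form if $\mu>0$.

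**Definition 2.2** An *equilibrium set* is the solution set of some problem (EP) satisfying (A1) and (1). A nonempty compact set $K\subset\mathbb R^n$ is *approximable* if for any open set $U\supseteq K$ there is an equilibrium set $S\subset\mathbb R^n$ with $K\subseteq S\subseteq U$.

Thus, the properties of equilibrium sets hold under either condition of [6] and do not need (A2). On the other hand, all our constructions satisfy (A2).

Set $\sigma(x;v):=f'_y((x,x);v)$. The function $\sigma(x;\cdot)$ is sublinear and satisfies $\sigma(x;y-x)\le f(x,y)$. A point $x\in C$ solves (EP) if and only if $\sigma(x;y-x)\ge0$ for all $y\in C$.

**Lemma 2.1** *Suppose (A1) and (1) hold.*

*a) Any $x,w\in C$ and $t\in[0,1]$ satisfy*

$$f(x+t(w-x),w)\ge f(x,w-t(w-x)).\tag{3}$$

*b) If $x\in C$ and $x+(1+h)v\in C$ for some $h>0$, then $\sigma(x;v)\le\sigma(x+v;v)$.*

*Proof* a) Let $x_a=x+a(w-x)$ and $G(a,b)=f(x_a,x_b)$. The function $G$ is continuous on $[0,1]^2$, uniformly Lipschitz in $a$ and convex in $b$. Therefore, it is locally Lipschitz in the open square. At any point of differentiability with $a<b$ we have

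$$(a-b)(\partial_aG+\partial_bG)\le f_x^\circ((x_a,x_b);x_a-x_b)+f_y'((x_a,x_b);x_a-x_b)\le0.$$

By the theorems of Rademacher and Fubini, $a\mapsto G(a,a+h)$ is nondecreasing on $[0,1-h]$ for almost every $h\in[0,1]$, and by continuity for every $h$. The choice $h=1-t$ gives $G(t,1)\ge G(0,1-t)$, which is (3).

b) For any small $h>0$, inequality (3) with $w=x+(1+h)v$ and $t=1/(1+h)$ reads $f(x+v,x+v+hv)\ge f(x,x+hv)$. Divide by $h$ and let $h\downarrow0$. □

**Remark 2.1** If $f$ is continuously differentiable or describes a variational inequality, Lemma 2.1 b) shows that the continuous operator $x\mapsto\nabla_yf(x,x)$ is monotone. Then $S$ is the solution set of a monotone variational inequality, hence it is convex. It is clearly convex also if each $f(\cdot,y)$ is concave. This covers all the cases of [6, Propositions 3.1 and 3.2]. In general, b) only says that the negative of the diagonal subdifferential is relaxed one-sided Lipschitz with constant zero in the interior of $C$.

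Our examples are pointwise maxima. An index is called *active* if it attains the maximum.

**Proposition 2.1** *Let $I$ be a compact metric space and $f=\max_{i\in I}f_i$. Suppose $f_i(x,\cdot)$ is convex, $f_i(x,x)=0$, and $f_i$ and $\nabla_xf_i$ are continuous in $(i,x,y)$. Then (A1) and (A2) hold. Moreover, $f$ is generalized c-monotone in each of the following cases:*

*a) $f_i(x,y)=u_i(y)-u_i(x)$;*

*b) $f_i(x,y)=\langle F_i(x),y-x\rangle$ with $F_i$ continuously differentiable, and $\langle\nabla F_i(x)(y-x),y-x\rangle\ge0$ whenever $i$ is active at $(x,y)\in C\times C$.*

*In case a), it is strongly so if $I$ is finite and each $u_i$ is strongly convex.*

*Proof* Compactness gives (A1). By [17, Theorem 2.1], $\partial_xf(x,y)$ is the convex hull of the active gradients $\nabla_xf_i(x,y)$. Limits of active indices are active, so Carathéodory's theorem gives (A2). Furthermore, $f^\circ_x((x,y);x-y)$ is the maximum of $\langle\nabla_xf_i(x,y),x-y\rangle$ over the active indices.

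In case a) this quantity is $\langle\nabla u_i(x),y-x\rangle$, and the gradient inequality for convex or strongly convex functions yields (2). In case b) it is $f(x,y)-\langle\nabla F_i(x)(y-x),y-x\rangle\le f(x,y)$. □

In case a), $S$ is the weak Pareto set of the functions $u_i$ on $C$. If $I$ is finite, it consists of the minimizers on $C$ of their convex combinations [18, Theorem 21.1]. We call it a *regular Pareto set* if the functions are finitely many, continuously differentiable and strongly convex near $C$. The corresponding problem satisfies (A1), (A2) and both monotonicity conditions of [6].

The next result shows that every set we obtain under generalized c-monotonicity occurs under the other condition of [6] too.

**Proposition 2.2** *If $f$ satisfies (A1), (A2) and (1), then some strictly generalized ∇-monotone bifunction satisfying (A1) and (A2) has the same solution set on $C$.*

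*Proof* Take $\Omega$ bounded and add to $f$ the polynomial $k(x,y)=\|y-x\|^2(M+\langle x,y-x\rangle)$, which is convex in $y$ on $\Omega$ if $M$ is large. Since $\nabla_yk(x,x)=0$, the function $\sigma$ does not change. The left-hand side of (1) decreases by $\|y-x\|^4$. □

## 3 Visibility and Contractibility

Half-lines are always meant to contain their origin. The first restriction on $S$ is that every point outside it can be seen from infinity.

**Theorem 3.1** *Suppose (A1) and (1) hold. If $x,y\in C$ and $\sigma(x;y-x)<0$, then the half-line $x+\mathbb R_+(x-y)$ misses $S$. Consequently, $\mathbb R^n\setminus S$ is a union of half-lines.*

*Proof* Clearly $x\notin S$. If $z=x+\tau(x-y)\in C$ with $\tau>0$, Lemma 2.1 b) gives

$$\sigma(z;x-z)\le\sigma(x;x-z)=\tau\,\sigma(x;y-x)<0,$$

so $z\notin S$. Every $x\in C\setminus S$ admits such a point $y$, and every $x\notin C$ is the origin of a half-line missing $C$. □

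The second restriction is topological. A nonempty compact set $K\subset\mathbb R^n$ is *cell-like* if its inclusion into any open neighbourhood is homotopic to a constant. This property depends only on the homeomorphism type of $K$, and it implies that $K$ is connected and has the Čech cohomology of a point (see [19]).

**Theorem 3.2** *Suppose (A1) and (1) hold. For any open set $U\supseteq S$ there is a continuous map $r:C\to C\cap U$ that fixes every point of $S$. In particular, $S$ is cell-like.*

*Proof* The gap function $\varphi(x)=-\min_{y\in C}\{f(x,y)+\|y-x\|^2/2\}$ is continuous and nonnegative on $C$, and it vanishes exactly on $S$ (see [3,6]). Choose $\varepsilon>0$ with $\{x\in C:\varphi(x)\le3\varepsilon\}\subseteq U$ and $R>0$ with $C\subseteq R\mathbb B$. Set $\mu=\varepsilon/(4R^2)$ and

$$g(x,y)=f(x,y)+\tfrac12\|y-x\|^2+\mu\big(\langle x,y-x\rangle+R\|y-x\|\big).$$

Let $y(x)$ be the unique minimizer of $g(x,\cdot)$ on $C$ and let $\psi(x)=-g(x,y(x))$. Both maps are continuous.

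The last term of $g$ takes values in $[0,\varepsilon]$ on $C\times C$. Hence $\varphi\le\psi+\varepsilon$, and $y(x)=x$ for all $x\in S$. Since $y(x)=x$ implies $\psi(x)=0$, there is $\delta>0$ such that $\|y(x)-x\|\ge\delta$ whenever $\psi(x)\ge\varepsilon$.

The two pairs of arguments in (3) have the same difference $(1-t)(w-x)$. Therefore, any $x,w\in C$ and $t\in[0,1]$ satisfy

$$\begin{aligned}g(x+t(w-x),w)&\ge g(x,w-t(w-x))+\mu t(1-t)\|w-x\|^2\\&\ge-\psi(x)+\mu t(1-t)\|w-x\|^2.\end{aligned}$$

Let $\Gamma_t(x)=x+t(y(x)-x)$ and choose $w=y(\Gamma_t(x))$. The distance between $\Gamma_t(x)$ and $x+t(w-x)$ is $t\|w-y(x)\|$. If $L$ is a common Lipschitz constant of the functions $g(\cdot,y)$, $y\in C$, we get

$$\psi(\Gamma_t(x))\le\psi(x)-t\big[\mu(1-t)\|w-x\|^2-L\|w-y(x)\|\big].\tag{4}$$

As $t\downarrow0$, $w$ tends to $y(x)$ uniformly in $x$. Thus, we can fix $t>0$ such that the bracket in (4) is at least $\mu\delta^2/2$ whenever $\psi(x)\ge\varepsilon$, and such that $\psi\circ\Gamma_t\le\psi+\varepsilon$ on $C$.

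Then $\Gamma_t$ maps $\{\psi\le2\varepsilon\}$ into itself, and it decreases $\psi$ by at least $t\mu\delta^2/2$ outside this set. Some iterate $r$ of $\Gamma_t$ therefore maps $C$ into $\{\psi\le2\varepsilon\}\subseteq U$, and it fixes $S$. Given any $x^0\in C$, the homotopy $(x,\lambda)\mapsto r((1-\lambda)x+\lambda x^0)$ contracts $S$ in $U$. □

Under strong monotonicity, a similar deformation reaches $S$ itself.

**Theorem 3.3** *If (A1) holds and $f$ is strongly generalized c-monotone, then $S$ is a retract of $C$. In particular, it is contractible and locally connected.*

*Proof* Given $x,w\in C$, the function $\chi(s)=f(w+s(x-w),w)$ is Lipschitz on $[0,1]$. Condition (2) gives $(\chi(s)/s)'\le-\mu\|x-w\|^2$ almost everywhere. Integrating over $[1-t,1]$, we find that $g(x,y)=f(x,y)+\mu\|y-x\|^2$ satisfies

$$g(x+t(w-x),w)\ge(1-t)\,g(x,w)\qquad\forall\,t\in[0,1[.$$

Define $y(x)$, $\psi$, $\Gamma_t$ and $L$ from this $g$ as in the previous proof. Then $\psi$ is nonnegative and vanishes exactly on $S$. Strong convexity gives

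$$g(x,w)\ge-\psi(x)+\mu\|w-y(x)\|^2,$$

and in particular $\mu\|x-y(x)\|^2\le\psi(x)$. For $t\le1/2$ and $w=y(\Gamma_t(x))$ we obtain

$$\begin{aligned}\psi(\Gamma_t(x))&\le(1-t)\psi(x)-\frac\mu2\|w-y(x)\|^2+Lt\|w-y(x)\|\\&\le(1-t)\psi(x)+\frac{L^2t^2}{2\mu}.\end{aligned}$$

Choose $c>0$ with $cL^2\le\mu$ and $c\max_C\psi\le1/2$, and let $\Gamma(x)=\Gamma_{c\psi(x)}(x)$. The map $\Gamma$ is continuous, fixes $S$ and satisfies $\psi\circ\Gamma\le\psi-c\psi^2/2$. Hence $\psi\circ\Gamma^k\le2/(ck)$ and

$$\|\Gamma(x)-x\|\le\frac{c\,\psi(x)^{3/2}}{\sqrt\mu}\le\frac4{\sqrt\mu}\Big(\sqrt{\psi(x)}-\sqrt{\psi(\Gamma(x))}\Big).$$

Summing along the iterates shows that $\Gamma^k$ converges uniformly to a retraction of $C$ onto $S$. □

If $\mu=0$, even path-connectedness may fail. The following example is in the spirit of the oscillating paths of [20].

**Example 3.1** Let $C=[-2,2]^2$, $\omega(s)=e^{-1/s^2}$ and

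$$\Psi(s,p)=\omega(s)\,(p-\sin(1/s))^2+\max\{|p|-1,0\}^3,$$

where the first term is zero at $s=0$. The function $\Psi$ is of class $C^2$. On a bounded neighbourhood of $C$, the derivative $\Psi_{ss}$ is bounded, while $\Psi_{pp}\ge2\omega$ and $|\Psi_{sp}|\le c\,\omega|s|^{-3}$ for some constant $c$ and all $s\neq0$.

Since $\omega(s)s^{-6}$ is bounded, the functions $u_a=\Psi+M(s-a)^2$ are convex near $C$ if $M$ is large. The convex combinations of $u_0$ and $u_1$ are, up to constants, the functions $u_a$ with $a\in[0,1]$. Therefore, the weak Pareto set of $u_0$ and $u_1$ is

$$(\{0\}\times[-1,1])\cup\{(s,\sin(1/s)):0<s\le1\},$$

which is not path-connected.

## 4 Prescribed Solution Sets

We now start from a set and look for a bifunction. No regularity of the set is required in the first result.

**Theorem 4.1** *Let $K\subseteq C$ be nonempty, compact and star-shaped. Then $K$ is the solution set of (EP) for some generalized c-monotone bifunction satisfying (A1) and (A2).*

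*Proof* We can suppose that $K$ is star-shaped with respect to $0$. Its radial function is upper semicontinuous on the unit sphere, so it is the infimum of a sequence of smooth positive functions $R_j$. For $x\ne0$ let

$$q_j(x)=\frac{R_j(x/\|x\|)}{\|x\|},\qquad\rho_j(x)=\max\{1-q_j(x),0\}^2,$$

and let $\rho_j(0)=0$. Each $\rho_j$ is continuously differentiable with values in $[0,1[$, and $K$ is the set where they all vanish.

Let $\mathcal A$ be the set of skew-symmetric matrices with operator norm at most one. The vectors $Ax$, $A\in\mathcal A$, are exactly those orthogonal to $x$ with norm at most $\|x\|$. Since $q_j$ is positively homogeneous of degree $-1$, Euler's identity provides a constant $M_j$ such that

$$-\frac{\|x\|^2}{q_j(x)}\nabla q_j(x)\in\{x+M_jAx:A\in\mathcal A\}\qquad\forall\,x\ne0.$$

Setting $s_j(x,v)=\max_{A\in\mathcal A}\langle x+M_jAx,v\rangle$, we deduce

$$s_j(x,v)\le0\ \Longrightarrow\ \langle\nabla\rho_j(x),v\rangle\le0.\tag{5}$$

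The function $\sigma_j(x,v)=\max\{s_j(x,v),\rho_j(x)s_j(x,v)\}$ is the maximum of $\langle F(x),v\rangle$ over the compact family of fields

$$F(x)=x+M_jAx\qquad\text{and}\qquad F(x)=\rho_j(x)(x+M_jAx),\qquad A\in\mathcal A.$$

We claim that any active field satisfies $\langle\nabla F(x)v,v\rangle\ge0$. For the first kind this quantity is $\|v\|^2$. For the second kind it is

$$\rho_j(x)\|v\|^2+\langle\nabla\rho_j(x),v\rangle\,\langle x+M_jAx,v\rangle,$$

which vanishes if $\rho_j(x)=0$. If $0<\rho_j(x)<1$, activity forces $\langle x+M_jAx,v\rangle=s_j(x,v)\le0$, and the claim follows from (5).

Take $\Omega$ bounded. Choose $\varepsilon_j>0$ such that the fields of the $j$-th family and their Jacobians, multiplied by $\varepsilon_j$, are bounded by $2^{-j}$ on $\Omega$. Then

$$f(x,y)=\sum_j\varepsilon_j\,\sigma_j(x,y-x)$$

is a maximum over the product of the index sets, and an index is active only if all its components are. Hence Proposition 2.1 b) applies.

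If $x\in K$, all the terms of $f(x,y)$ are nonnegative. If $x\in C\setminus K$, then $f(x,0)=-\|x\|^2\sum_j\varepsilon_j\rho_j(x)<0$. □

Taking cones, every compact subset of $\mathbb R^{n-1}$ turns out to be a hyperplane section of an equilibrium set in $\mathbb R^n$.

The next result is a converse of Theorem 3.2. It shows that cell-likeness is the only topological restriction on approximable sets.

**Theorem 4.2** *For any nonempty compact set $K\subset\mathbb R^n$ the following statements are equivalent:*

*a) $K$ is cell-like;*

*b) $K\times\{0\}\subset\mathbb R^{2n}$ is approximable;*

*c) any neighbourhood of $K\times\{0\}$ in $\mathbb R^{2n}$ contains a regular Pareto set whose interior contains $K\times\{0\}$.*

*Proof* c) ⇒ b) This follows from Proposition 2.1.

b) ⇒ a) Given an open set $V\supseteq K$, take an equilibrium set between $K\times\{0\}$ and $V\times\mathbb R^n$. By Theorem 3.2 it contracts in $V\times\mathbb R^n$. Restricting and projecting the homotopy contracts $K$ in $V$.

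a) ⇒ c) The given neighbourhood contains $V\times\tau\mathbb B$ for some open set $V\supseteq K$ and some $\tau>0$. Let $Q$ be a closed cube with $K\subset\operatorname{int}Q$. The inclusion $K\to V$ is homotopic to a constant, so it extends to a continuous map $r_0:Q\to V$ by Borsuk's homotopy extension theorem [21].

Choose $E=[-\delta,\delta]^n$ with $r_0(Q)+2E\subset V$, and a polynomial map $r$ with $r-r_0\in\operatorname{int}E$ on $Q$. The set

$$P=\{(q,p):q\in Q,\ p-r(q)\in E\}$$

lies in $Q\times V$, and its interior contains $(q,q)$ for all $q\in K$. Consider the functions

$$u_{ab}(q,p)=M\|q-a\|^2+\|p-r(q)-b\|^2,$$

where $a$ and $b$ are vertices of $Q$ and $E$. The second derivative of $u_{ab}$ in the direction $(\xi,\zeta)$ is

$$2M\|\xi\|^2+2\|\zeta-Dr(q)\xi\|^2-2\langle p-r(q)-b,D^2r(q)[\xi,\xi]\rangle.$$

Hence, for large $M$, all these functions are strongly convex near a fixed closed ball containing $P$. Up to constants, their convex combinations are the functions $u_{ab}$ with arbitrary $(a,b)\in Q\times E$, whose minimizers are $(a,r(a)+b)$. Therefore, $P$ is a regular Pareto set.

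So is its image under the linear isomorphism $(q,p)\mapsto(p,\varepsilon(q-p))$. This image contains $K\times\{0\}$ in its interior, and it lies in $V\times\tau\mathbb B$ if $\varepsilon>0$ is small. □

Some additional variables are needed in Theorem 4.2. Indeed, a planar spiral arc with three turns is cell-like, but Theorem 3.1 shows that it is not approximable in the plane.

## 5 The Planar Case

In the plane, the restrictions of Section 3 characterize approximable sets. The visibility condition is akin to the weak external visibility of polygons [22], and the dimension enters through an elementary fact.

**Lemma 5.1** *Let $A\subset\mathbb R^2$ be connected. If a half-line misses $A$ and its origin $x$ is not in $\operatorname{conv}A$, then it misses $\operatorname{conv}A$.*

*Proof* Suppose it contains a point $q\in\operatorname{conv}A$. The whole line meets $A$ at some point $a$, since otherwise $A$ and its convex hull would lie in one open half-plane bounded by the line. As $a$ is not on the half-line, we get $x\in[a,q]\subseteq\operatorname{conv}A$, a contradiction. □

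Given $\theta\in\,]0,\pi/2[$, we call a point $x$ *$\theta$-visible* for $A$ if there is a unit vector $r$ such that all the half-lines from $x$ forming an angle at most $\theta$ with $r$ miss $A$. If $A$ is compact, every point outside $\operatorname{conv}A$ is $\theta$-visible.

The main construction lets a connected subset of $A$ grow in small steps from a disc to the whole of $A$. The squared distances from the successive convex hulls are then added with rapidly increasing weights.

**Proposition 5.1** *Let $Z\subset\mathbb R^2$ be nonempty, compact and connected, $\rho>0$ and $\theta\in\,]0,\pi/2[$. Suppose $A=Z+\rho\mathbb B$ lies in $\operatorname{int}C$. Then there are convex functions $u_i\ge0$, indexed by a compact metric space $I$ and with $u_i$ and $\nabla u_i$ continuous in $(i,x)$, such that:*

*a) for any $z\in Z$, some $u_i$ vanishes on $z+\rho\mathbb B$;*

*b) for any $x\in C$ that is $\theta$-visible for $A$, there is a unit vector $r$ with $x-tr\in C$ for small $t>0$ and*

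$$\langle\nabla u_i(x),r\rangle\ge\sin(\theta/2)\operatorname{dist}(x,A)\qquad\forall\,i\in I.\tag{6}$$

*Proof* Let $s=\sin(\theta/2)$ and choose $\eta\in\,]0,\rho]$ with $\rho/(\rho+2\eta)\ge\cos(\theta/2)$. Write $Z$ as the union of nonempty compact sets $Z_1,\dots,Z_N$ of diameter at most $\eta$. Since $Z$ is connected, for each $k$ we can fix an ordering of these sets that starts with $Z_k$ and in which every later set meets an earlier one.

Let $I=\{(k,z):z\in Z_k\}$. Given $i=(k,z)$, let $Y_0=\{z\}$ and let $Y_j$ be the union of the first $j$ sets in the $k$-th ordering. Put

$$A_j=Y_j+\rho\mathbb B,\qquad B_j=\operatorname{conv}A_j=\operatorname{conv}Y_j+\rho\mathbb B,\qquad j=0,\dots,N.$$

Each set $Z_l+\rho\mathbb B$ is connected, because its discs have a common point. Hence each $A_j$ is a connected subset of $A$. Moreover, $B_N=\operatorname{conv}A$ and

$$B_{j-1}\subseteq B_j\subseteq B_{j-1}+\eta\mathbb B.\tag{7}$$

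With $M=(N+1)^2/s$, define

$$u_i(x)=\frac12\sum_{j=0}^NM^j\operatorname{dist}(x,B_j)^2.$$

This function is convex and continuously differentiable, and it vanishes on $B_0=z+\rho\mathbb B$. For fixed $k$ only its first term depends on $z$, which gives the joint continuity. This proves a).

Let $x\in C$ be $\theta$-visible. Write $d_j=\operatorname{dist}(x,B_j)$ and, if $d_j>0$, let $x-d_j\nu_j$ be the projection of $x$ onto $B_j$. Then

$$\nabla u_i(x)=\sum_{j:\,d_j>0}M^jd_j\nu_j.$$

If $x\in\operatorname{conv}A$, take $r$ from the definition of visibility. Otherwise take $r=\nu_N$, which satisfies that definition too. In both cases $r$ does not depend on $i$, and $x-tr\in C$ for small $t>0$.

We claim that

$$0<d_j\le2\eta\ \Longrightarrow\ \langle\nu_j,r\rangle\ge s.\tag{8}$$

Indeed, $B_j$ contains the disc of radius $\rho$ centred at $x-(d_j+\rho)\nu_j$. By the choice of $\eta$, any half-line from $x$ forming an angle at most $\pi/2-\theta/2$ with $-\nu_j$ meets this disc. On the other hand, Lemma 5.1 applied to $A_j$ shows that any half-line from $x$ forming an angle at most $\theta$ with $r$ misses $B_j$. Thus, the angle between $r$ and $-\nu_j$ exceeds $\pi/2+\theta/2$, which gives (8).

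Let $m$ be the first index with $d_m\le2\eta$, or $m=N$ if there is none. By (8) and the choice of $r$, we have $\langle\nu_j,r\rangle\ge s$ for every $j\ge m$ with $d_j>0$.

If $m=0$, then $\langle\nabla u_i(x),r\rangle\ge sd_0$. If $m\ge1$, then (7) gives $d_m>\eta$ and $d_j\le d_m+N\eta\le(N+1)d_m$ for all $j<m$. Hence

$$\langle\nabla u_i(x),r\rangle\ge M^{m-1}d_m\big(Ms-N(N+1)\big)\ge(N+1)d_m\ge d_0.$$

In both cases (6) follows, since $d_0\ge\operatorname{dist}(x,A)$. □

**Theorem 5.1** *For any nonempty compact set $K\subset\mathbb R^2$ the following statements are equivalent:*

*a) $K$ is connected and $\mathbb R^2\setminus K$ is a union of half-lines;*

*b) $K$ is approximable;*

*c) any neighbourhood of $K$ contains a regular Pareto set whose interior contains $K$.*

*Proof* c) ⇒ b) This follows from Proposition 2.1.

b) ⇒ a) If $K$ were disconnected, it would be covered by two disjoint open sets that both meet it. No connected set lies between $K$ and their union, in contradiction with Theorem 3.2. Given $x\notin K$, take an equilibrium set that contains $K$ but not $x$. Theorem 3.1 provides a half-line from $x$ that misses it, and hence misses $K$.

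a) ⇒ c) Let $U\supseteq K$ be open and let $C$ be a closed disc with $K+\mathbb B\subset\operatorname{int}C$. Any $x\in C\setminus U$ is the origin of a half-line missing $K$. Since $K$ is compact, there is $\delta_x>0$ such that the half-lines obtained by moving the origin and rotating the direction by at most $\delta_x$ miss $K+\delta_x\mathbb B$. A finite covering of $C\setminus U$ then provides $\rho\in\,]0,1]$ and $\theta$ such that all its points are $\theta$-visible for $A=K+\rho\mathbb B$. In particular, $\operatorname{dist}(\cdot,A)$ is bounded away from zero on $C\setminus U$.

Apply Proposition 5.1 with $Z=K$. Choose finitely many points $z^l\in K$ and squares $Q_l\subset z^l+\rho\mathbb B$ whose interiors cover $K$. Let $u_{i_l}$ vanish on $z^l+\rho\mathbb B$. Consider the regular Pareto set $P$ on $C$ of the functions

$$u_{i_l}+\varepsilon\|\cdot-p\|^2,\qquad p\text{ a vertex of }Q_l.$$

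For any $q\in Q_l$, one of their convex combinations equals $u_{i_l}+\varepsilon\|\cdot-q\|^2$ up to a constant, and it is minimized at $q$. Hence $K\subset\operatorname{int}P$.

If $\varepsilon>0$ is small, (6) shows that all these functions decrease along the feasible direction $-r$ at any $x\in C\setminus U$. Therefore, $P\subseteq U$. □

For instance, every proper closed arc of a circle is approximable. If the set is rounded and visibility is uniform, no approximation is needed.

**Theorem 5.2** *Let $A=Z+\rho\mathbb B\subset\operatorname{int}C$, where $Z\subset\mathbb R^2$ is nonempty, compact and connected and $\rho>0$. Suppose there is $\theta\in\,]0,\pi/2[$ such that every point outside $A$ is $\theta$-visible for $A$. Then $A$ is the solution set of (EP) for some generalized c-monotone bifunction satisfying (A1) and (A2).*

*Proof* Take the functions of Proposition 5.1 and $f(x,y)=\max_{i\in I}\{u_i(y)-u_i(x)\}$, so that Proposition 2.1 a) applies. Any point of $A$ minimizes some $u_i$, hence it solves (EP). If $x\in C\setminus A$, then (6), the compactness of $I$ and the joint continuity of the gradients give $f(x,x-tr)<0$ for small $t>0$. □

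In general, approximation cannot be dropped from Theorem 5.1.

**Theorem 5.3** *There is a compact connected subset of the plane whose complement is a union of half-lines and which is not an equilibrium set.*

*Proof* Let $Q=[-2,2]^2$ and $H_1=\mathbb R_+(1,0)$. For $k\ge2$ let

$$e_k=(-1)^k,\qquad g_k=\frac1{k(k+1)},\qquad p^k=\Big(e_k,\,1-\frac1k\Big),\qquad H_k=p^k-\mathbb R_+\Big(e_k,\frac{g_k}{10}\Big).$$

Inside $Q$, the half-lines $H_1$ and $\pm H_k$, $k\ge2$, lie in pairwise disjoint horizontal strips. Consider the slits $W_k=Q\cap(H_k+\varepsilon_k\operatorname{int}\mathbb B)$, with $\varepsilon_k>0$ so small that:

- the slits $W_1$ and $\pm W_k$, $k\ge2$, have pairwise disjoint closures, each meeting only one side of $Q$;
- for $k\ge2$, any half-line from $p^k$ whose part in $Q$ lies in $W_k$ has a direction $-(e_k,m)$ with $g_k/20\le m\le g_k/5$.

Let $K$ be obtained by removing all these slits from $Q$. Removing finitely many of them leaves a closed topological disc. Thus, $K$ is a decreasing intersection of compact connected sets, and it is compact and connected. From any point of a slit, the half-line in the direction of that slit misses $K$. Hence the complement of $K$ is a union of half-lines.

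Suppose $K$ is the solution set of a problem satisfying (A1) and (1). Then $C\supseteq\operatorname{conv}K=Q$. Since $p^k$ is not a solution, Theorem 3.1 provides a vector $d^k$ such that $\sigma(p^k;d^k)<0$ and $p^k-\mathbb R_+d^k$ misses $K$. The part of this half-line in $Q$ is connected, so it lies in $W_k$. After scaling, $d^k=(e_k,m_k)$ with $g_k/20\le m_k\le g_k/5$.

Let $v^k=p^{k+1}-p^k=(-2e_k,g_k)$. For $k\ge3$ we have

$$v^{k-1}=\lambda_kv^k+2(1+\lambda_k)d^k,\qquad\lambda_k=\frac{g_{k-1}-2m_k}{g_k+2m_k}>0,$$

and $\limsup_k\lambda_k\le9/11$. As $p^k\in\operatorname{int}C$, Lemma 2.1 b) and sublinearity give

$$\sigma(p^{k-1};v^{k-1})\le\sigma(p^k;v^{k-1})\le\lambda_k\,\sigma(p^k;v^k).$$

The numbers $\sigma(p^k;v^k)\le f(p^k,p^{k+1})$ are bounded above. Iterating the last inequality therefore yields $\sigma(p^k;v^k)\le0$ for all $k\ge2$.

Next, $p^k=\tau_kv^k+(1+2\tau_k)d^k$ with $\tau_k=(1-1/k-m_k)/(g_k+2m_k)>0$. Using Lemma 2.1 b) and sublinearity again, we get

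$$\sigma(0;p^k)\le\sigma(p^k;p^k)\le0.$$

The same argument for the slits $-W_k$ gives $\sigma(0;-p^k)\le0$. The vectors $\pm p^2,\pm p^3$ positively span the plane, so $\sigma(0;\cdot)\le0$. Consequently, $\sigma(0;v)\ge-\sigma(0;-v)\ge0$ for every $v$. Thus $0$ solves (EP), which is impossible since $0\in W_1$. □

## 6 Conclusions

The monotonicity conditions of [6] allow many more solution sets than their smooth counterparts. On a compact feasible region these sets may be arbitrary compact star-shaped sets and may fail to be path-connected, yet they are always cell-like and their complements are unions of half-lines. Up to approximation from outside, these properties are the only restrictions in the plane, and cell-likeness is the only restriction once the dimension is doubled. The same characterizations hold for regular Pareto sets.

Two questions are not settled here. The first is to describe the approximable subsets of $\mathbb R^n$, $n\ge3$, without additional variables: Lemma 5.1 fails there, and equilibrium sets and regular Pareto sets might have different limits. The second is to describe the equilibrium sets themselves. Theorem 5.3 shows that this requires more than connectedness and visibility even in the plane, and we do not know whether every cell-like set is homeomorphic to an equilibrium set.
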